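\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\renewcommand{\P}{\mathbb P}
\newcommand{\T}{\mathcal T}
\newcommand{\V}{\mathcal V}
\newcommand{\I}{\mathrm{I}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\III}{\mathrm{III}}
\newcommand{\MLP}{\mathrm{MLP}}
\newcommand{\rs}{\varrho_{\mathrm S}}

\numberwithin{equation}{section}

\title{Exact Representation of Continuous Finite Element Functions by Two-Hidden-Layer Perceptrons with One Lipschitz Activation}
\author{Claude}
\date{Autonomous unpublished manuscript}

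\begin{document}

\maketitle

\begin{abstract}
We show that continuous finite element functions of every degree $k$, on every conforming simplicial mesh in every dimension $d$, are represented exactly by two-hidden-layer multilayer perceptrons (MLPs) with one explicit, nondecreasing, $1$-Lipschitz activation. The activation is the same in both layers and is independent of $d$, $k$, the mesh, and the function. The two-hidden-layer construction of Hu, Jin, and Xu uses a discontinuous activation followed by a degree-dependent one, and Hu and Xu proved that continuous ReLU powers need three hidden layers when $d\geqslant3$ and $k\geqslant2$. For fixed $d$ and $k$, the number of nonzero parameters in our networks is linear in the number of elements, with no assumption of convexity or shape regularity. Only the output layer depends on the function. The second hidden layer has $1+\mathcal O_d(1/k)$ neurons per degree of freedom as $k\to\infty$, which is asymptotically optimal for networks with this property. Lipschitz continuity cannot be replaced by one-sided differentiability: for $d\geqslant3$ and $k\geqslant2$, under a mild condition on the mesh, two hidden layers fail for all activations that have finite one-sided derivatives everywhere.
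\end{abstract}

\section{Introduction}

A class of neural networks that contains a finite element space inherits the approximation theory of that space. It is therefore useful to know which networks reproduce finite element functions exactly, and at what cost in depth, size, and regularity of the activation. This paper concerns the interaction between depth and regularity.

For piecewise linear functions the depth question is settled. Arora et al.\ \cite{arora} obtained ReLU representations of depth logarithmic in the dimension, and He et al.\ \cite{he2020} applied them to linear finite elements. Bakaev et al.\ \cite{bakaev} lowered the depth. Brunck et al.\ \cite{brunck} and Zimmermann \cite{zimmermann} then proved that two hidden ReLU layers always suffice; a concurrent proof by Tallavarjula and Rastegar is reported in \cite{brunck}. An earlier two-hidden-layer construction of Jin \cite{jin} is exact outside a thin neighborhood of the mesh skeleton.

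For higher degree, Longo et al.\ \cite{longo} used deeper networks with step, ReLU, and rectified-power activations. He and Xu \cite{hexu} and Opschoor and Schwab \cite{opschoor} treated Lagrange elements with ReLU and its square alone. Hu, Jin, and Xu \cite{hjx} reached two hidden layers for every dimension $d$, degree $k$, and conforming simplicial mesh, with size linear in the number of elements. Their first layer uses the discontinuous activation $\mathrm{ReLU}^0+\mathrm{ReLU}$, even for continuous targets, and their second uses $\mathrm{ReLU}^k$, which changes with the degree. They point out both features in their conclusion.

Hu and Xu \cite{huxu} subsequently showed that, among ReLU powers, the discontinuity cannot be removed without adding a layer. With $\mathrm{ReLU},\ldots,\mathrm{ReLU}^k$, continuous piecewise polynomials need exactly $\min\{d,k+1,3\}$ hidden layers, and for $d\geqslant3$, $k\geqslant2$ higher powers do not help \cite[Theorem~3.1 and Corollary~3.2]{huxu}. Their three-hidden-layer networks have linear size on meshes of convex domains, with a constant that depends on the largest number of elements at a vertex \cite[Proposition~4.4]{huxu}.

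We show that continuous finite element spaces need neither the discontinuity nor the third layer. The results are the following.

\begin{enumerate}
\item \emph{Two hidden layers with one Lipschitz activation.}
There is an explicit nondecreasing $1$-Lipschitz function $\rs$ such that two-hidden-layer MLPs with activation $\rs$ represent every continuous finite element function at every point of the closed domain (Theorem~\ref{thm:main}). The same $\rs$ serves all dimensions, degrees, and meshes.

\item \emph{Linear size on arbitrary meshes.}
For fixed dimension, degree, and output dimension, the number of nonzero parameters is linear in the number of elements. The constant is independent of the domain, the element shapes, and the vertex valences. The hidden parameters are computed from the mesh and the degree, and the function enters linearly through the output weights. Among networks with fixed hidden layers, the second-layer width is asymptotically optimal as the degree grows (Corollary~\ref{cor:storage}).

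\item \emph{A limit on the regularity of the activation.}
Let $d\geqslant3$ and $k\geqslant2$, and suppose that the facets around some interior face of codimension two lie on at least three hyperplanes. Then some finite element function has no two-hidden-layer representation whose activations have finite one-sided derivatives everywhere, even if every neuron has its own activation, chosen for that function (Theorem~\ref{thm:obstruction}). This extends the lower bound of \cite{huxu} from ReLU powers to all differentiable activations, all convex ones, and all continuous splines.
\end{enumerate}

To compare the widths, let $N_\T$ count the elements and $H_\T$ the hyperplanes that support mesh facets. Let $M=\binom{d+k}{d}$ be the number of Lagrange nodes of an element, of which $M_\partial$ lie on its boundary. For continuous functions, the widths in \cite[Corollary~9 and Theorem~12]{hjx} are $(4H_\T,MN_{\mathcal S})$, where $N_{\mathcal S}$ counts all subsimplices, and $(4H_\T,MN_\T)$ if the mesh has a half-open decomposition. On every mesh, ours are
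\begin{align}
\bigl((12d+14)H_\T+M,\ (M+C_dM_\partial)N_\T\bigr).
\end{align}
The price of continuity is the constant $C_d=2^{\mathcal O(d^2)}$, which is far too large for computation. The activation is also designed for the purpose. It is built from self-similar staircases with infinitely many polynomial pieces. By Theorem~\ref{thm:obstruction}, no continuous activation with locally finitely many polynomial pieces could take its place.

The construction rests on a simple observation. A jump of the activation can switch any bounded polynomial on or off. For a continuous finite element function, however, the polynomials attached to two nested faces differ by only $\mathcal O(t)$ at distance $t$ from the smaller face. Exchanging them at that distance needs only a step whose height and width are comparable to $t$, and a Lipschitz function can contain such a step at every scale. Lemma~\ref{lem:decomposition} writes the function as a sum of these exchanges. Lemma~\ref{lem:localization} shows that finitely many neurons carry out one exchange at all scales.

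Several ingredients are borrowed. The affine-power basis, and the device of silencing a neuron by a negative preactivation, come from \cite{hjx}. Localizing at the scale of the distance to a set goes back to Whitney \cite{whitney}. Staircase-like inner functions are familiar from Kolmogorov's superposition theorem \cite{kolmogorov}, whose outer functions depend on the target and are in general only continuous. Placing countably many functions side by side in one activation is an idea of Maiorov and Pinkus \cite{maiorov}. For the lower bound, we take from \cite{huxu} the model function $x_3\max\{0,x_1,x_2\}$ and the passage to directional derivatives along its singular line. We combine these with an invariant of Hadwiger--Glur type \cite{hadwiger} and a valuation of the real field, in the spirit of Monsky \cite{monsky}. Arithmetic obstructions for networks with restricted weights appear in \cite{averkov}.

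Section~\ref{sec:prelim} fixes notation and defines the activation. Section~\ref{sec:realization} proves the representation theorem and the size bounds, and Section~\ref{sec:obstruction} proves the lower bounds. Section~\ref{sec:conclusion} lists open questions. Two mesh-dependent constants are computed in Appendix~\ref{app:constants}.

\section{Preliminaries}\label{sec:prelim}

The dimension $d$, the degree $k$, and the output dimension $m$ are positive integers. Subscripts on $\mathcal O$ list the quantities on which the implied constant may depend. We write $u_+=\max\{u,0\}$ and, for $b>1$, $b^\Z=\{b^j:j\in\Z\}$.

\subsection{Simplicial meshes}\label{sec:meshes}

Let $\T$ be a conforming mesh of a bounded open polyhedral set $\Omega\subset\R^d$, consisting of $N_\T$ open $d$-simplices. The barycentric coordinates of an element $\tau$ are the affine functions $\bm\lambda^\tau=(\lambda_0^\tau,\ldots,\lambda_d^\tau)$ on $\R^d$. The facets of the elements lie on $H_\T$ distinct hyperplanes. Each of these has two signed distance functions, which we call \emph{mesh forms}. Every $\pm\lambda_i^\tau$ is a positive multiple of one of the $2H_\T$ mesh forms.

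A \emph{face} is a closed subsimplex of a closed element. We include the closed elements themselves, and also the empty face $\varnothing$, of dimension $-1$. By conformity, the intersection of two faces is a face of both. A \emph{chain} $c$ is a nonempty set of faces that is totally ordered by inclusion. It has $\abs c$ members, the largest of which is $\max c$. A closed element has $(d+1)!$ maximal chains, each with $d+2$ members, so
\begin{align}\label{eq:chain count}
\#\{\text{chains}\}\leqslant2^{d+2}(d+1)!\,N_\T.
\end{align}

For each nonempty face $\sigma$, fix an element $\tau=\tau_\sigma$ with $\sigma\subset\overline\tau$, and let $\mathcal I_\sigma\subset\{0,\ldots,d\}$ index the vertices of $\tau$ that lie in $\sigma$. Define a list of $2d+1-\dim\sigma$ mesh forms by
\begin{align}
\mathcal L_\sigma=
\Bigl\{-\frac{\lambda_i^\tau}{\abs{\nabla\lambda_i^\tau}}:0\leqslant i\leqslant d\Bigr\}
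\cup
\Bigl\{\frac{\lambda_i^\tau}{\abs{\nabla\lambda_i^\tau}}:i\notin\mathcal I_\sigma\Bigr\}.
\end{align}
Let $\mathcal L_\varnothing$ consist of the constant function $1$. For every face $\sigma$, including the empty one, the function
\begin{align}
\delta_\sigma(\bm x)=\max_{\ell\in\mathcal L_\sigma}\ell(\bm x)_+
\end{align}
vanishes exactly on $\sigma$. It serves as a distance to $\sigma$. The following elementary bounds are proved in Appendix~\ref{app:constants}.

\begin{lemma}[Distances to faces]\label{lem:distances}
\leavevmode
\begin{enumerate}
\item[(a)] There is $K\geqslant1$ such that $\delta_{\sigma\cap\sigma'}\leqslant K\max\{\delta_\sigma,\delta_{\sigma'}\}$ on $\overline\Omega$ for all faces $\sigma,\sigma'$.
\item[(b)] If a polynomial $q$ vanishes on a face $\sigma$, then $\abs q\leqslant C\delta_\sigma$ on $\overline\Omega$ for some constant $C$.
\end{enumerate}
\end{lemma}

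These constants will affect the values of the network weights, but not their number.

\subsection{Finite element spaces}\label{sec:spaces}

Let $\P_k$ denote the polynomials on $\R^d$ of total degree at most $k$. We consider the Lagrange space
\begin{align}
\V_k(\T)=\{v\in C(\overline\Omega):v|_\tau\in\P_k|_\tau\text{ for all }\tau\in\T\}
\end{align}
and its vector-valued version $\V_k(\T;\R^m)=\V_k(\T)^m$.

Let $v\in\V_k(\T)$ and let $\sigma$ be a nonempty face. The restriction $v|_\sigma$ is given by a unique homogeneous polynomial of degree $k$ in the coordinates $\lambda_i^{\tau_\sigma}$, $i\in\mathcal I_\sigma$. The same expression defines a polynomial $p_\sigma\in\P_k$ on all of $\R^d$. Put $p_\varnothing=0$. Then
\begin{align}\label{eq:face polynomials}
p_\sigma=v\text{ on }\sigma,\qquad p_\sigma\text{ depends linearly on }v|_\sigma.
\end{align}

A closed element has $M=\binom{d+k}{d}$ Lagrange nodes of degree $k$. The number on its boundary is
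\begin{align}\label{eq:boundary nodes}
M_\partial=M-\binom{k-1}{d}\leqslant(d+1)\binom{d+k-1}{d-1}=\frac{d(d+1)}{d+k}\,M.
\end{align}
Let $\V_k^\partial(\T)$ consist of the functions in $\V_k(\T)$ that vanish at all nodes inside open elements. Its restriction to a closed element has dimension at most $M_\partial$. Interpolation at the interior nodes gives a linear splitting
\begin{align}\label{eq:splitting}
v=v^\partial+\sum_{\tau\in\T}v_\tau,
\end{align}
where $v^\partial\in\V_k^\partial(\T)$ and the \emph{bubble} $v_\tau\in\V_k(\T)$ vanishes outside the open element $\tau$.

\subsection{Neural network model}\label{sec:model}

\begin{definition}[Two-hidden-layer networks]\label{def:network}
For $\varrho:\R\to\R$, the class $\MLP_d^m(\varrho;n_1,n_2)$ consists of the maps
\begin{align}\label{eq:network}
\bm x\mapsto\bm W_\III\,\varrho\bigl(\bm W_\II\,\varrho(\bm W_\I\bm x+\bm b_\I)+\bm b_\II\bigr)
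\end{align}
from $\R^d$ to $\R^m$ with hidden widths $n_1$ and $n_2$, where $\varrho$ acts on each coordinate. A \emph{mixed network} has the same form, except that each hidden neuron has its own activation. A class of networks \emph{realizes} a space of functions on $\overline\Omega$ if each function in the space agrees with some network of the class at every point of $\overline\Omega$.
\end{definition}

For an integer $r\geqslant1$, let $\varrho_r(u)=(u_+)^r$ and set
\begin{align}
B_r=24r,\qquad\Lambda_r=B_r^2,\qquad\theta_r(u)=\min\{1,\varrho_r(u-1)\}.
\end{align}
The ramp $\theta_r$ rises from $0$ to $1$ on $[1,2]$. The \emph{staircase} of degree $r$ is
\begin{align}\label{eq:staircase}
S_r(u)=\sum_{t\in\Lambda_r^\Z}t\,\theta_r(u/t).
\end{align}
Only the terms with $t<u$ contribute, so the series converges and $S_r=0$ on $(-\infty,0]$. Reindexing gives $S_r(\Lambda_ru)=\Lambda_rS_r(u)$. Summing the completed steps gives, for $t\in\Lambda_r^\Z$, the closed form
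\begin{align}\label{eq:closed form}
S_r(u)=\frac{t}{\Lambda_r-1}+t\,\theta_r(u/t)
\qquad\text{for }\frac{2t}{\Lambda_r}\leqslant u\leqslant\Lambda_rt.
\end{align}
Each term of \eqref{eq:staircase} has slope between $0$ and $r$ and varies only on $[t,2t]$. These intervals are disjoint, so $S_r$ is nondecreasing and $r$-Lipschitz.

Our activation places the staircases side by side:
\begin{align}\label{eq:activation}
\rs(u)=\sum_{r=1}^\infty\frac1r\,S_r\bigl(\min\{u-3r,\,2\}\bigr).
\end{align}
The $r$th term vanishes for $u\leqslant3r$ and is constant for $u\geqslant3r+2$. Hence the sum is locally finite, and $\rs$ is nondecreasing and $1$-Lipschitz. The next lemma lets us work with mixed networks from now on.

\begin{lemma}[Reduction to one activation]\label{lem:conversion}
A mixed network of widths $(n_1,n_2)$ with activations from $\{\varrho_r,S_r:r\geqslant1\}$ agrees on $\overline\Omega$ with a member of $\MLP_d^m(\rs;n_1,n_2+1)$. The new hidden parameters depend only on the old ones and on $\Omega$, and the new output matrix depends linearly on the old one. The number of nonzero entries of $\bm W_\I$ and $\bm W_\II$ is unchanged.
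\end{lemma}

\begin{proof}
For $-1\leqslant u\leqslant2$, definition \eqref{eq:activation} gives $\rs(3r+u)=\rs(3r)+S_r(u)/r$. Let $R\in\Lambda_r^\Z$ and $\abs u\leqslant R/2$. By self-similarity, and by \eqref{eq:closed form} with $t=1$,
\begin{align}
S_r(u)&=rR\,\bigl[\rs(3r+u/R)-\rs(3r)\bigr],\\
\varrho_r(u)&=rR^r\bigl[\rs(3r+1+u/R)-\rs(3r+1)\bigr].
\end{align}
Every preactivation is continuous and thus bounded on $\overline\Omega$. With $R$ large, these identities replace each neuron by one $\rs$-neuron and a constant. Constants from the first layer are absorbed into $\bm b_\II$. Constants from the second are supplied by one additional neuron with zero weights and bias $5$, whose value is $\rs(5)>0$.
\end{proof}

\subsection{Polynomials on a simplex}\label{sec:polynomials}

For a multi-index $\bm\beta=(\beta_1,\ldots,\beta_d)$ with $\abs{\bm\beta}\leqslant k$, let
\begin{align}
L_{\bm\beta}(\bm y)=y_0+\sum_{i=1}^d(1+\beta_i)y_i,\qquad\bm y\in\R^{d+1}.
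\end{align}
By \cite[Lemma~2]{hjx}, for any $d$-simplex $\tau$ the $M$ polynomials $L_{\bm\beta}(\bm\lambda^\tau)^k$ form a basis of $\P_k$. Equivalently, the powers $L_{\bm\beta}^k$ form a basis of the homogeneous polynomials of degree $k$ in $d+1$ variables.

\begin{lemma}[Polynomials and bubbles]\label{lem:bubbles}
\leavevmode
\begin{enumerate}
\item[(a)] If $\tau_*$ is a simplex containing $\overline\Omega$, the $M$ first-layer neurons $\varrho_k(L_{\bm\beta}(\bm\lambda^{\tau_*}))$ span $\P_k$ on $\overline\Omega$.
\item[(b)] Every bubble $v_\tau$ is a linear combination of the $M$ second-layer neurons $\varrho_k\bigl(L_{\bm\beta}(\varrho_1(\bm\lambda^\tau))\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both parts the argument of $\varrho_k$ is nonnegative, so $\varrho_k$ acts as the $k$th power. This proves (a). For (b), write $v_\tau=Q(\bm\lambda^\tau)$ on $\overline\tau$, with $Q$ homogeneous of degree $k$. Since $v_\tau$ vanishes on each facet, every monomial of $Q$ contains all $d+1$ variables. Thus $Q(\varrho_1(\bm\lambda^\tau))$ vanishes outside $\overline\tau$ and equals $v_\tau$ throughout $\overline\Omega$. Expand $Q$ in the basis $L_{\bm\beta}^k$.
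\end{proof}

We also need the classical polarization identity. For $f:\R\to\R$ and increments $a_0,\ldots,a_{r-1}$, define the mixed difference
\begin{align}\label{eq:difference}
\Delta_{a_0}\cdots\Delta_{a_{r-1}}f(s)=\sum_{J\subset\{0,\ldots,r-1\}}(-1)^{r-\abs J}f\Bigl(s+\sum_{i\in J}a_i\Bigr).
\end{align}
If $f$ agrees at all $2^r$ arguments with a polynomial of degree $r$ and leading coefficient $\gamma$, this equals $r!\,\gamma\,a_0\cdots a_{r-1}$. If some $a_i$ is zero, it vanishes for every $f$, because the terms cancel in pairs.

\section{Pointwise realization with a Lipschitz activation}\label{sec:realization}

In this section we fix
\begin{align}\label{eq:n and r}
n=\sum_{j=0}^d(2d+1-j)=\frac{(d+1)(3d+2)}2,\qquad r=n+2,
\end{align}
and write $B$, $\Lambda$, $\theta$, $S$ for $B_r$, $\Lambda_r$, $\theta_r$, $S_r$. Put
\begin{align}
\chi(u)=1-\theta(u),\qquad\psi(u)=\chi(u)-\chi(Bu)=\theta(Bu)-\theta(u).
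\end{align}
Both functions take values in $[0,1]$. We have $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$, so $\chi(u/t)$ is a continuous test of the inequality $u\leqslant0$ with tolerance $t$. The function $\psi(u/t)$ is the decrease of this test when the tolerance drops from $t$ to $t/B$. It vanishes unless $t/B<u<2t$.

\subsection{Localization at all scales}

For $\bm y=(y_0,\ldots,y_n)\in\R^{n+1}$, define
\begin{align}\label{eq:W}
W(\bm y)=\sum_{t\in\Lambda^\Z}\psi(y_0/t)\prod_{i=1}^n\chi(y_i/t).
\end{align}
The intervals $(t/B,2t)$, $t\in\Lambda^\Z$, are disjoint, so at most one term is nonzero. The function $W$ is discontinuous. Nevertheless, two Lipschitz layers can multiply by it any quantity that is small enough.

\begin{lemma}[Localization at all scales]\label{lem:localization}
There are $4^{n+1}$ constants $\gamma_j$, and $4^{n+1}$ linear combinations $f_j(\bm y,q)$ of the quantities
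\begin{align}\label{eq:features}
q,\quad S(y_0),\quad S(By_0),\quad S(2By_0),\qquad
S(y_i),\quad S(y_i/B),\quad\varrho_1(y_i)\quad(1\leqslant i\leqslant n),
\end{align}
such that, for $\bm y\in\R^{n+1}$ and $q\in\R$,
\begin{align}\label{eq:localization}
q\,W(\bm y)=\sum_j\gamma_j\,S\bigl(f_j(\bm y,q)\bigr)
\qquad\text{whenever }\abs q\leqslant\max_{0\leqslant i\leqslant n}(y_i)_+.
\end{align}
All coefficients depend only on $n$.
\end{lemma}

\begin{proof}
Set
\begin{align*}
\varepsilon=\frac1{16r^2},\qquad T=(1-\Lambda^{-1})S(2By_0),\qquad\Theta(u)=S(u)-S(u/B).
\end{align*}
For $\bm\kappa\in\{0,1\}^n$ and $1\leqslant i\leqslant n$, put $z_i=B^{\kappa_i}y_i$ and define
\begin{gather*}
a_0=S(By_0)-S(y_0),\qquad
a_i=\begin{cases}T-\Theta(y_i),&\kappa_i=0,\\ \Theta(y_i),&\kappa_i=1,\end{cases}
\qquad a_{n+1}=q,\\
s=\frac32T-\frac1{8r}\sum_{i=1}^n(z_i)_+,\qquad
D_{\bm\kappa}=\Delta_{\varepsilon a_0}\cdots\Delta_{\varepsilon a_{n+1}}S(s).
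\end{gather*}
We prove that, under the stated bound on $q$,
\begin{align}\label{eq:explicit localization}
q\,W(\bm y)=\frac1{r!\,\varepsilon^r}\sum_{\bm\kappa\in\{0,1\}^n}D_{\bm\kappa}.
\end{align}
The quantities $s$ and $a_i$ are linear combinations of \eqref{eq:features}. Expanding by \eqref{eq:difference} therefore gives \eqref{eq:localization}, with $2^n\cdot2^{n+2}$ terms.

\emph{Step 1: the scale.}
By \eqref{eq:staircase}, $a_0=\sum_{t\in\Lambda^\Z}t\,\psi(y_0/t)$. If $y_0$ lies in none of the intervals $(t/B,2t)$, then $a_0=0$ and both sides of \eqref{eq:explicit localization} vanish. Otherwise let $t\in\Lambda^\Z$ be the unique scale with $t/B<y_0<2t$. Then $2t<2By_0<\Lambda t$, and \eqref{eq:closed form} gives
\begin{align}
T=t,\qquad a_0=t\,\psi(y_0/t).
\end{align}

\emph{Step 2: the increments.}
We have $\Theta(u)=\sum_{t'\in\Lambda^\Z}t'\,\psi\bigl(u/(Bt')\bigr)$. The term with index $t'$ takes values in $[0,t']$ and vanishes outside $(t',2Bt')$. These intervals are disjoint, and only the one with $t'=t$ meets $[2t/B,Bt]$. Hence
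\begin{align}\label{eq:Theta}
0\leqslant\Theta(u)\leqslant u_+\quad\text{for all }u,
\qquad
\Theta(u)=t\,\theta(u/t)\quad\text{for }2t/B\leqslant u\leqslant Bt.
\end{align}
In particular, $\Theta=0$ on $[2t/B,t]$ and $\Theta=t$ on $[2t,Bt]$. So for either value of $\kappa_i$,
\begin{align}\label{eq:dead zone}
a_i=0\qquad\text{if }2t\leqslant z_i\leqslant Bt.
\end{align}
Let $Z=\max_{1\leqslant i\leqslant n}z_i$. Since $y_0<2t$ and $(y_i)_+\leqslant(z_i)_+$, the first part of \eqref{eq:Theta} and the bound on $q$ give
\begin{align}\label{eq:increment bound}
\abs{a_i}\leqslant\max\{2t,Z\}\qquad\text{for }0\leqslant i\leqslant n+1.
\end{align}

\emph{Step 3: the value of $D_{\bm\kappa}$.}
There are three cases.

If $Z<2t$, every argument of $S$ in $D_{\bm\kappa}$ differs from $3t/2$ by at most
\begin{align*}
\frac{2nt}{8r}+2r\varepsilon t\leqslant\frac t4+\frac t{8r}<\frac t2.
\end{align*}
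All arguments thus lie in $[t,2t]$. There $S$ is a polynomial of degree $r$ with leading coefficient $t^{1-r}$, so $D_{\bm\kappa}=r!\,\varepsilon^rt^{1-r}a_0\cdots a_{n+1}$.

If $2t\leqslant Z\leqslant Bt$, one increment vanishes by \eqref{eq:dead zone}, and $D_{\bm\kappa}=0$.

If $Z>Bt=24rt$, then by \eqref{eq:increment bound} every argument is at most
\begin{align*}
\frac32t-\frac Z{8r}+r\varepsilon Z=\frac32t-\frac Z{16r}<0,
\end{align*}
and again $D_{\bm\kappa}=0$.

Since $r=n+2$, the three cases combine to
\begin{align}\label{eq:D value}
D_{\bm\kappa}=r!\,\varepsilon^r\,q\,\psi(y_0/t)\prod_{i=1}^n\frac{a_i}t\,\mathbf1_{\{z_i<2t\}}.
\end{align}

\emph{Step 4: summation over $\bm\kappa$.}
For every real $u$,
\begin{align}
\bigl(t-\Theta(u)\bigr)\mathbf1_{\{u<2t\}}+\Theta(u)\,\mathbf1_{\{Bu<2t\}}=t\,\chi(u/t).
\end{align}
Indeed, both sides equal $t$ for $u<2t/B$ and vanish for $u\geqslant2t$, and between these values the identity follows from \eqref{eq:Theta}. Thus the sum over $\bm\kappa$ of the products in \eqref{eq:D value} is $\prod_{i=1}^n\chi(y_i/t)$, which proves \eqref{eq:explicit localization}.
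\end{proof}

\subsection{Decomposition along chains of faces}

We next write a continuous finite element function as a sum of products to which Lemma~\ref{lem:localization} applies. Let $A=2BK$, with $K$ from Lemma~\ref{lem:distances}. A \emph{test} is a pair $g=(\sigma,\ell)$, where $\sigma$ is a face and $\ell\in\mathcal L_\sigma$. For such a pair we write
\begin{align}
\sigma_g=\sigma,\qquad\ell_g=A^{\dim\sigma}\ell.
\end{align}
The factor $A^{\dim\sigma}$ makes the tests of a face stricter than those of its proper faces.

Fix a linear order $\prec$ on all tests. For a chain $c$, let $\mathcal G_c=\{g:\sigma_g\in c\}$. A chain has at most one face of each dimension, so $\abs{\mathcal G_c}\leqslant n+1$ by \eqref{eq:n and r}. For $g\in\mathcal G_c$ and $t>0$, define
\begin{align}\label{eq:omega}
\omega_{c,g}^t=\psi(\ell_g/t)
\prod_{\substack{g'\in\mathcal G_c\\g'\prec g}}\chi(B\ell_{g'}/t)
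\prod_{\substack{g'\in\mathcal G_c\\g'\succ g}}\chi(\ell_{g'}/t),
\qquad
\omega_{c,g}=\sum_{t\in B^\Z}\omega_{c,g}^t.
\end{align}
At each point the last sum has at most two nonzero terms.

\begin{lemma}[Chain decomposition]\label{lem:decomposition}
Let $v\in\V_k(\T)$, with face polynomials $p_\sigma$ as in \eqref{eq:face polynomials}. At every point of $\overline\Omega$,
\begin{align}\label{eq:decomposition}
v=\sum_c\sum_{g\in\mathcal G_c}(-1)^{\abs c}\,\bigl(p_{\max c}-p_{\sigma_g}\bigr)\,\omega_{c,g},
\end{align}
where $c$ runs over all chains.
\end{lemma}

\begin{proof}
Fix $\bm x\in\overline\Omega$; all functions below are evaluated at $\bm x$. A \emph{state} consists of a number $t>0$ and a tolerance $t_g\in\{t/B,t\}$ for each test $g$. It determines the numbers
\begin{align*}
w_\sigma=\prod_{g:\,\sigma_g=\sigma}\chi(\ell_g/t_g),\qquad
w_c=\prod_{\sigma\in c}w_\sigma,\qquad
P=\sum_c(-1)^{\abs c-1}p_{\max c}\,w_c.
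\end{align*}

\emph{Step 1: a partition of unity.}
We claim that in every state
\begin{align}\label{eq:unity}
\sum_c(-1)^{\abs c-1}w_c=1.
\end{align}
If $w_\sigma>0$, then $A^{\dim\sigma}\delta_\sigma<2t$. Suppose that $w_\sigma>0$ and $w_{\sigma'}>0$, and that neither face contains the other. Their intersection has smaller dimension than both, so Lemma~\ref{lem:distances}(a) gives
\begin{align*}
A^{\dim(\sigma\cap\sigma')}\delta_{\sigma\cap\sigma'}
\leqslant\frac KA\max\bigl\{A^{\dim\sigma}\delta_\sigma,\,A^{\dim\sigma'}\delta_{\sigma'}\bigr\}
\leqslant\frac tB.
\end{align*}
Hence $w_{\sigma\cap\sigma'}=1$.

Every face containing $\bm x$ has weight one, so we can choose a face $\eta$ that is minimal among the faces of weight one. This $\eta$ is comparable with every face $\sigma$ of positive weight, since otherwise $\eta\cap\sigma$ would be a smaller face of weight one. Consequently, inserting or deleting $\eta$ is an involution on the chains $c\neq\{\eta\}$ with $w_c>0$. It preserves $w_c$ and changes the parity of $\abs c$. Only $c=\{\eta\}$ survives in \eqref{eq:unity}, and the claim follows.

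\emph{Step 2: two extreme states.}
Suppose that all $w_\sigma$ are $0$ or $1$, and that the faces of weight one have a least member $\eta$. Then the involution also preserves $\max c$, and so $P=p_\eta$.

Choose $t_+\in B^\Z$ with $\ell_g\leqslant t_+$ for all $g$. If every tolerance is $t_+$, all weights equal one and $P=p_\varnothing=0$. Next choose $t_-\in B^\Z$, $t_-<t_+$, with $\ell_g\geqslant2t_-$ whenever $\ell_g>0$. If every tolerance is $t_-$, then $w_\sigma=\mathbf1_{\{\bm x\in\sigma\}}$. Now $\eta$ is the smallest face containing $\bm x$, and $P=p_\eta(\bm x)=v(\bm x)$.

\emph{Step 3: telescoping.}
We pass from the first extreme state to the second. For $t=t_+,t_+/B,\ldots,Bt_-$ in turn, lower the tolerances from $t$ to $t/B$ one test at a time, in the order $\prec$. All intermediate assignments are states. When the tolerance of $g$ is lowered, $w_c$ decreases by $\omega_{c,g}^t$ if $\sigma_g\in c$, and is otherwise unchanged. Since \eqref{eq:unity} holds before and after this move,
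\begin{align*}
\sum_{c\ni\sigma_g}(-1)^{\abs c}\omega_{c,g}^t=0.
\end{align*}
The change in $P$ is therefore
\begin{align*}
\sum_{c\ni\sigma_g}(-1)^{\abs c}p_{\max c}\,\omega_{c,g}^t
=\sum_{c\ni\sigma_g}(-1)^{\abs c}\bigl(p_{\max c}-p_{\sigma_g}\bigr)\omega_{c,g}^t.
\end{align*}
By Step~2 these changes add up to $v(\bm x)$. The remaining scales $t\geqslant Bt_+$ and $t\leqslant t_-$ have $\psi(\ell_g/t)=0$ for every $g$. Adding them gives \eqref{eq:decomposition}.
\end{proof}

Continuity of $v$ enters through \eqref{eq:face polynomials}. It makes $p_{\max c}-p_{\sigma_g}$ vanish on $\sigma_g$, which is the smallness required in Lemma~\ref{lem:localization}.

\subsection{Continuous representations}

With $n$ as in \eqref{eq:n and r}, set
\begin{align}\label{eq:Cd}
C_d=1+2^{d+3}(d+1)!\,(n+1)\,4^{n+1}.
\end{align}

\begin{theorem}[Representation with one Lipschitz activation]\label{thm:main}
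Let $d,k,m\geqslant1$, let $\T$ be any conforming simplicial mesh of a bounded open polyhedral set $\Omega\subset\R^d$, and put
\begin{align}\label{eq:widths}
n_1=(12d+14)H_\T+M,\qquad n_2=(M+C_dM_\partial)N_\T.
\end{align}
Then $\MLP_d^m(\rs;n_1,n_2)$ realizes $\V_k(\T;\R^m)$ on $\overline\Omega$. One choice of hidden parameters, determined by the mesh and the degree, serves the whole space. The output matrix depends linearly on the represented function.
\end{theorem}

\begin{proof}
We construct the hidden layers of a mixed network whose second-layer neurons span a space containing $\V_k(\T)$. Each component of a vector-valued function is then obtained from one row of the output matrix.

Use the splitting \eqref{eq:splitting}. By Lemma~\ref{lem:bubbles}(b), the bubbles require $MN_\T$ second-layer neurons. It remains to treat $\V_k^\partial(\T)$.

Fix a chain $c$ and a test $g\in\mathcal G_c$, and define an affine map $\bm y:\R^d\to\R^{n+1}$ as follows. Its first coordinate is $y_0=\ell_g$. Each other test $g'\in\mathcal G_c$ supplies one coordinate, equal to $B\ell_{g'}$ if $g'\prec g$ and to $\ell_{g'}$ if $g'\succ g$. Any remaining coordinates are zero. Since $\chi(0)=1$, and $B^\Z$ is the disjoint union of $\Lambda^\Z$ and $B\Lambda^\Z$,
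\begin{align}\label{eq:parity}
\omega_{c,g}=W(\bm y)+W(\bm y/B).
\end{align}
All tests of $\sigma_g$ belong to $\mathcal G_c$, so
\begin{align}\label{eq:y lower bound}
\max_i(y_i)_+\geqslant A^{\dim\sigma_g}\delta_{\sigma_g}.
\end{align}

Let $\mathcal Q_{c,g}\subset\P_k$ be the space of the differences $p_{\max c}-p_{\sigma_g}$ as $v$ ranges over $\V_k^\partial(\T)$. Such a difference depends linearly on the restriction of $v$ to a single closed element containing $\max c$. Hence $\dim\mathcal Q_{c,g}\leqslant M_\partial$. Because $\sigma_g\subset\max c$, every member of $\mathcal Q_{c,g}$ vanishes on $\sigma_g$. By Lemma~\ref{lem:distances}(b), we can fix a basis of $\mathcal Q_{c,g}$ and scale its members $q$ so that
\begin{align}\label{eq:normalization}
\abs q\leqslant B^{-1}A^{\dim\sigma_g}\delta_{\sigma_g}\qquad\text{on }\overline\Omega.
\end{align}
By \eqref{eq:y lower bound}, Lemma~\ref{lem:localization} applies on $\overline\Omega$ both to $(\bm y,q)$ and to $(\bm y/B,q)$. The input $q$ is a linear combination of the $M$ first-layer neurons in Lemma~\ref{lem:bubbles}(a). The other quantities in \eqref{eq:features} are first-layer neurons, because $\bm y$ is affine. By \eqref{eq:parity}, each product $q\,\omega_{c,g}$ is thus a linear combination of $2\cdot4^{n+1}$ second-layer neurons that do not depend on $v$.

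By Lemma~\ref{lem:decomposition}, every $v\in\V_k^\partial(\T)$ is a combination of these products, with coefficients linear in $v$. In view of \eqref{eq:chain count}, the number of neurons used is at most
\begin{align*}
2^{d+2}(d+1)!\,N_\T\cdot(n+1)\cdot M_\partial\cdot2\cdot4^{n+1}=(C_d-1)M_\partial N_\T.
\end{align*}
Together with the bubbles, the second layer has at most $n_2-1$ neurons.

We now count the first layer. The test of the empty face and the zero coordinates of $\bm y$ are constant, so they contribute only biases. Every other neuron $\varrho_1(y_i)$, $\varrho_1(y_i/B)$, or $\varrho_1(\lambda_i^\tau)$ is a positive multiple of $\varrho_1(\ell)$ for a mesh form $\ell$. Reading off \eqref{eq:features} for $\bm y$ and $\bm y/B$, we find that every nonconstant staircase neuron is one of
\begin{align*}
S(\gamma A^j\ell),\qquad0\leqslant j\leqslant d,\qquad\gamma\in\{B^{-2},B^{-1},1,2,B,2B\}.
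\end{align*}
Each of the $2H_\T$ mesh forms therefore accounts for at most $1+6(d+1)$ neurons. Adding the $M$ polynomial neurons gives $n_1$.

This mixed network uses only $\varrho_1$, $\varrho_k$, and $S_r$. Lemma~\ref{lem:conversion} converts it to a member of $\MLP_d^m(\rs;n_1,n_2)$.
\end{proof}

\begin{remark}[A second layer independent of the degree]
Suppose that $m=1$ and that the hidden parameters may depend on $v$. We can then apply Lemma~\ref{lem:decomposition} directly to $v$, and use for each pair $(c,g)$ only a suitable multiple of $p_{\max c}-p_{\sigma_g}$. The second-layer width becomes at most $C_dN_\T$ for every $k$.
\end{remark}

\begin{remark}[Other piecewise polynomials]
A finite polyhedral partition of $\overline\Omega$ has a simplicial refinement. Theorem~\ref{thm:main} therefore covers all continuous piecewise polynomials on such partitions, the class considered on bounded domains in \cite{huxu}. Discontinuous functions cannot be represented with continuous activations, so for them a step activation such as that of \cite{hjx} remains necessary.
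\end{remark}

\subsection{Width and sparse storage}

\begin{corollary}[Sparse storage and asymptotically optimal width]\label{cor:storage}
The networks in Theorem~\ref{thm:main} have $\mathcal O_{d,k,m}(N_\T)$ nonzero weights and biases. If $k\geqslant d+1$, then on every mesh
\begin{align}\label{eq:optimal width}
n_2\leqslant\bigl(1+\mathcal O_d(1/k)\bigr)\dim\V_k(\T).
\end{align}
Conversely, if mixed networks with common hidden layers realize $\V_k(\T)$, their second-layer width is at least $\dim\V_k(\T)$, whatever the activations.
\end{corollary}

\begin{proof}
A first-layer neuron has $d$ incoming weights. By \eqref{eq:features} and Lemma~\ref{lem:bubbles}, a second-layer neuron has at most $M+3n+3$ nonzero incoming weights. Including biases and output weights, there are at most
\begin{align*}
(d+1)n_1+(M+3n+4+m)n_2
\end{align*}
nonzero parameters. The first claim follows from $H_\T\leqslant(d+1)N_\T$.

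The bubbles give $\dim\V_k(\T)\geqslant(M-M_\partial)N_\T$. For $k\geqslant d+1$,
\begin{align*}
\frac M{M-M_\partial}=\prod_{i=1}^d\frac{k+i}{k-i}\leqslant(2d+1)^d.
\end{align*}
Together with \eqref{eq:boundary nodes}, this yields
\begin{align*}
\frac{n_2}{\dim\V_k(\T)}\leqslant1+\frac{(C_d+1)M_\partial}{M-M_\partial}
\leqslant1+\frac{(C_d+1)\,d(d+1)(2d+1)^d}{k}.
\end{align*}
For the last claim, the span of the second-layer neurons must contain $\V_k(\T)$.
\end{proof}

On shape-regular meshes, $N_\T$ is comparable to $\dim\V_k(\T)$ for fixed $d$ and $k$ \cite[Corollary~15]{hjx}. On such meshes the storage is therefore also at most proportional to the number of degrees of freedom.

\section{Obstructions to pointwise realization}\label{sec:obstruction}

The only nonstandard activation in the mixed network above is the staircase $S_r$. It has finite one-sided derivatives everywhere except at the origin, where $S_r(u)/u$ oscillates as $u\downarrow0$. This section shows that a point of this kind cannot be avoided.

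\subsection{Faces of codimension two}

Let $d\geqslant2$. We call a $(d-2)$-dimensional face \emph{nonsingular} if its relative interior lies in $\Omega$ and the facets containing it lie on at least three distinct hyperplanes. For example, the Kuhn mesh of the unit cube with step $1/N$, $N\geqslant2$, has such faces in $\{x_1=x_2=1/N\}$. For a vertex $\bm a$, let $\phi_{\bm a}\in\V_1(\T)$ be its nodal basis function.

\begin{lemma}[Transversal profile]\label{lem:profile}
Let $\sigma$ be a nonsingular face. There are a vertex $\bm b$, a linear map $\bm R:\R^2\to\R^d$, and a function
\begin{align}\label{eq:profile}
h(\bm u)=\max\{0,u_1,u_2\}\qquad\text{or}\qquad h(\bm u)=\max\{0,\min\{u_1,u_2\}\}
\end{align}
with the following property. For each $\bm x_0$ in the relative interior of $\sigma$, we have $\phi_{\bm b}(\bm x_0+\bm R\bm u)=h(\bm u)$ for all sufficiently small $\bm u$.
\end{lemma}

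\begin{proof}
Project along $\sigma$ onto a plane. Near $\bm x_0$, the elements around $\sigma$ are the preimages of sectors of angle less than $\pi$ that tile the plane. The rays bounding these sectors correspond to the facets containing $\sigma$. If the two neighbors of every ray were collinear, all rays would lie on two lines. Hence there are adjacent elements $\tau_1,\tau_2$ around $\sigma$ whose other facets through $\sigma$ lie on different hyperplanes.

Let $\bm b$ be the vertex of their common facet that is not in $\sigma$, and let $u_i$ be the barycentric coordinate of $\bm b$ in $\tau_i$. The zero sets of $u_1$ and $u_2$ are those two hyperplanes, so $(u_1,u_2)$ are linear coordinates on the plane. Let $\bm R$ be a right inverse of the linear part of $\bm x\mapsto(u_1(\bm x),u_2(\bm x))$.

The sector of $\tau_1$ is spanned by $(1,1)$ and $(0,\pm1)$, and that of $\tau_2$ by $(1,1)$ and $(\pm1,0)$. The signs agree, because the sectors lie on opposite sides of the diagonal. The function $\phi_{\bm b}$ equals $u_i$ on $\tau_i$. It vanishes on the other elements around $\sigma$, which do not have $\bm b$ as a vertex. The minus sign gives the first function in \eqref{eq:profile}, and the plus sign gives the second.
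\end{proof}

\begin{remark}[Necessity of two hidden layers]
No one-hidden-layer network with continuous activations represents $\phi_{\bm b}$. Otherwise $h(\bm u)=\sum_if_i(\bm w_i\cdot\bm u)$ on a small square around the origin. Let $D$ be the product of the operators $w_{i,2}\partial_1-w_{i,1}\partial_2$ over those $i$ with $w_{i,2}\neq0$. Then the distribution $Dh$ depends only on $u_1$. Near one open half of the axis $u_1=0$, the function $h$ is linear and $Dh$ is smooth. Near the other half, $h=(u_1)_+$ and $Dh$ is not smooth. This contradiction shows that the depth in Theorem~\ref{thm:main} is optimal for $d\geqslant2$.
\end{remark}

\subsection{Activations with one-sided derivatives}

A \emph{valuation ring} of $\R$ is a subring $\mathfrak O$ such that every nonzero real number or its reciprocal belongs to $\mathfrak O$. The integral closure of a subring of a field is the intersection of the valuation rings that contain it \cite[Corollary~5.22]{atiyah}. In particular, if $z\in\R$ is transcendental over a subfield $\mathbb K\subset\R$, then some valuation ring of $\R$ contains $\mathbb K$ but not $z$.

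Let $\mathcal H$ be the space of continuous functions on $\R^2$ that are linear on each sector of some finite partition into sectors with apex $\bm0$. The \emph{slopes} of such a function are its gradients on these sectors.

\begin{lemma}[An invariant of gradient jumps]\label{lem:invariant}
For every valuation ring $\mathfrak O$ of $\R$, there is an $\R$-linear map $\mathcal J:\mathcal H\to\R^2$ with the following properties.
\begin{enumerate}
\item[(a)] $\mathcal J$ vanishes on the functions $\bm w\cdot\bm u$ and $(\bm w\cdot\bm u)_+$, for all $\bm w\in\R^2$.
\item[(b)] If all slopes of $G\in\mathcal H$ lie in $\bm\xi+\mathfrak O^2$ for some $\bm\xi\in\R^2$, then $\mathcal J(G_+)\in\mathfrak O^2$.
\item[(c)] For either function $h$ in \eqref{eq:profile}, $\mathcal J(h)=\pm(1,0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal C=\{(a,b)\in\R^2:a\in b\,\mathfrak O\}$. This set is a union of lines through the origin. Traverse the unit circle counterclockwise, and let $\mathcal J(f)$ be the sum of the jumps of $\nabla f$ across those rays whose normal line lies in $\mathcal C$. This is linear in $f$. By continuity of $f$, each jump is normal to its ray. So $\mathcal J(f)$ is also the sum of those jumps that belong to $\mathcal C$.

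A linear function has no jumps, and the jumps of $(\bm w\cdot\bm u)_+$ are $\bm w$ and $-\bm w$. This proves (a). Up to a common sign, the jumps of $h$ are $(0,1)$, $(1,-1)$, and $(-1,0)$. Exactly the first two lie in $\mathcal C$, which proves (c).

For (b), we first show that
\begin{align}\label{eq:stability}
\bm\xi\in\mathcal C\iff\bm\xi+\bm e\in\mathcal C
\qquad\text{for }\bm\xi\notin\mathfrak O^2,\ \bm e\in\mathfrak O^2.
\end{align}
By symmetry, one implication is enough. Let $\bm\xi=(a,b)\in\mathcal C\setminus\mathfrak O^2$. Then $b\notin\mathfrak O$, so $b'=b+e_2\notin\mathfrak O$ and $1/b'\in\mathfrak O$. Hence
\begin{align*}
\frac{a+e_1}{b'}=\frac ab\Bigl(1-\frac{e_2}{b'}\Bigr)+\frac{e_1}{b'}\in\mathfrak O,
\end{align*}
which proves \eqref{eq:stability}.

Now divide the plane into open sectors on each of which $G$ is linear and either positive or nonpositive. The slope of $G_+$ lies in $\bm\xi+\mathfrak O^2$ on sectors of the first kind and is zero on those of the second. Jumps between sectors of the same kind lie in $\mathfrak O^2$. The other jumps lie alternately in $\bm\xi+\mathfrak O^2$ and $-\bm\xi+\mathfrak O^2$, equally often in each, so their sum lies in $\mathfrak O^2$. If $\bm\xi\in\mathfrak O^2$, every jump lies in $\mathfrak O^2$. If not, \eqref{eq:stability} shows that either all of the alternating jumps belong to $\mathcal C$ or none does. In each case $\mathcal J(G_+)\in\mathfrak O^2$.
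\end{proof}

\begin{theorem}[Failure of one-sided differentiable activations]\label{thm:obstruction}
Let $d\geqslant3$ and $k\geqslant2$, and suppose that $\T$ has a nonsingular face. Then there is $v\in\V_2(\T)\subset\V_k(\T)$ that does not agree on $\Omega$ with any mixed two-hidden-layer network whose activations have finite left and right derivatives at every point.
\end{theorem}

\begin{proof}
Take $\sigma$, $\bm b$, $\bm R$, and $h$ as in Lemma~\ref{lem:profile}. Let $\bm a$ be a vertex of $\sigma$, and put $v=\phi_{\bm a}\phi_{\bm b}$. Suppose that a network of the stated kind equals $v$ on $\Omega$.

For each of its activations $f$, write $[f'](s)=f'_+(s)-f'_-(s)$ for the difference of the one-sided derivatives. This is nonzero for at most countably many $s$. Indeed, at such a point $f(u)-\gamma u$ has a strict local extremum for some rational $\gamma$, and a function has at most countably many strict local extrema. Let $\mathbb K\subset\R$ be the field generated by the network weights, the entries of $\bm R$, and all the numbers $[f'](s)$. It is countable.

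Since $\dim\sigma\geqslant1$, the function $\phi_{\bm a}$ takes every value in $(0,1)$ on the relative interior of $\sigma$. Choose $\bm x_0$ there such that $z=\phi_{\bm a}(\bm x_0)$ is transcendental over $\mathbb K$. Let $\mathfrak O$ be a valuation ring of $\R$ with $\mathbb K\subset\mathfrak O$ and $z\notin\mathfrak O$.

We compute the right derivative of $\varepsilon\mapsto v(\bm x_0+\varepsilon\bm R\bm u)$ at zero in two ways. By Lemma~\ref{lem:profile}, it equals $z\,h(\bm u)$. For the network, we use the expansion
\begin{align}\label{eq:chain rule}
f\bigl(s+\varepsilon y+o(\varepsilon)\bigr)=f(s)+\varepsilon\bigl(f'_-(s)\,y+[f'](s)\,y_+\bigr)+o(\varepsilon),
\qquad\varepsilon\downarrow0,
\end{align}
which follows from the existence of both one-sided derivatives at $s$. Applied to the first layer, it shows that the $j$th second-layer preactivation has right derivative
\begin{align}\label{eq:G}
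G_j(\bm u)=\bm\xi_j\cdot\bm u+\sum_i\alpha_{ji}(\bm w_i\cdot\bm u)_+,
\qquad\bm\xi_j\in\R^2,\quad\alpha_{ji}\in\mathbb K,\quad\bm w_i\in\mathbb K^2.
\end{align}
Here $\bm w_i$ is the $i$th row of $\bm W_\I\bm R$, and $\alpha_{ji}$ is an entry of $\bm W_\II$ times a number $[f'](s)$. Applying \eqref{eq:chain rule} to the second layer gives
\begin{align}\label{eq:tangent identity}
z\,h=\sum_j\mu_jG_j+\sum_j\nu_j\,(G_j)_+,
\qquad\mu_j\in\R,\quad\nu_j\in\mathbb K.
\end{align}

Now apply the map $\mathcal J$ of Lemma~\ref{lem:invariant}. By part (a), $\mathcal J(G_j)=\bm0$. By \eqref{eq:G}, the slopes of $G_j$ lie in $\bm\xi_j+\mathfrak O^2$, so part (b) gives $\nu_j\,\mathcal J((G_j)_+)\in\mathfrak O^2$. Part (c) and \eqref{eq:tangent identity} then yield $\pm(z,0)\in\mathfrak O^2$. This contradicts $z\notin\mathfrak O$.
\end{proof}

The conditions $d\geqslant3$ and $k\geqslant2$ are needed, since two hidden layers of continuous ReLU powers suffice when $k=1$ \cite{brunck} or $d\leqslant2$ \cite{huxu}.

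\section{Conclusion}\label{sec:conclusion}

Continuous finite element spaces of every degree and dimension have exact two-hidden-layer representations with a single nondecreasing Lipschitz activation. For these spaces, this removes both the discontinuity and the degree dependence of the activations in \cite{hjx}, while keeping fixed hidden layers and linear storage on arbitrary meshes. The need for a third layer found in \cite{huxu} is therefore caused by one-sided differentiability and not by continuity. It persists for all activations with finite one-sided derivatives, and it disappears once a single Lipschitz staircase is added to the ReLU powers.

The construction is a statement about exact arithmetic. Its constant $C_d$ is very large, and its high-order differences involve heavy cancellation. We do not know how far $C_d$ can be reduced. It is also open whether the staircase can be confined to the first hidden layer, with only ReLU powers in the second.

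\appendix
\section{Mesh-dependent constants}\label{app:constants}

The proof below also shows how to compute the constant $K$ and the scaling in \eqref{eq:normalization}.

\begin{proof}[Proof of Lemma~\ref{lem:distances}]
(a) The functions $\delta_{\sigma\cap\sigma'}$ and $\max\{\delta_\sigma,\delta_{\sigma'}\}$ are nonnegative, continuous, and piecewise affine, and they have the same zero set. Triangulate $\overline\Omega$ so that both are affine on each simplex. The inequality holds everywhere if it holds at the vertices of this triangulation. It is therefore enough to take $K\geqslant1$ at least as large as the quotient of the two functions at each vertex where they are nonzero. There are finitely many such vertices and finitely many pairs of faces.

(b) If $\sigma=\varnothing$, then $\delta_\sigma=1$, and we take $C=\max_{\overline\Omega}\abs q$. Otherwise let $\tau=\tau_\sigma$. The functions $\lambda_i^\tau$, $i\notin\mathcal I_\sigma$, form part of an affine coordinate system on $\R^d$, and their common zero set is the affine hull of $\sigma$. A polynomial that vanishes on $\sigma$ vanishes on this hull. In these coordinates, every monomial of $q$ therefore contains one of those functions, and
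\begin{align*}
q=\sum_{i\notin\mathcal I_\sigma}\lambda_i^\tau q_i
\end{align*}
for some polynomials $q_i$. For $i\notin\mathcal I_\sigma$, the list $\mathcal L_\sigma$ contains both $\pm\lambda_i^\tau/\abs{\nabla\lambda_i^\tau}$, so $\abs{\lambda_i^\tau}\leqslant\abs{\nabla\lambda_i^\tau}\,\delta_\sigma$. The claim follows with $C=\sum_{i\notin\mathcal I_\sigma}\abs{\nabla\lambda_i^\tau}\max_{\overline\Omega}\abs{q_i}$.
\end{proof}

\end{document}
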